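\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand\bE{\mathbb{E}}
\newcommand\bR{\mathbb{R}}
\newcommand\cX{\mathcal{X}}
\newcommand\cH{\mathcal{H}}
\newcommand\cD{\mathcal{D}}
\newcommand\prox{\mathrm{prox}}
\newcommand\err{\mathrm{err}}
\newcommand\KL{\mathrm{KL}}

\title{Optimal Accuracy and Round Complexity of Locally Differentially Private
Federated Learning with Composite Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately, and in how many rounds, a strongly convex composite problem can be solved by workers who do not trust their server. For $n$ workers with $m$ samples each, dimension $d$ and zero-concentrated privacy budget $\rho$, let $\alpha^2=d/(\rho nm^2)$. We give an accelerated algorithm with dynamically allocated noise whose normalized squared error comes arbitrarily close to $2\alpha^2$. We prove that the constant $2$ is optimal as $\rho,\alpha\to0$. For condition number $\kappa$, the algorithm reaches error $\mathcal O(\alpha^2)$ in $\mathcal O(\sqrt\kappa\ln(1+1/(\alpha\sqrt\kappa)))$ rounds. When the dimension is polynomially large, we prove that every private protocol needs this many rounds, whatever its messages and local computations are. The round lower bound extends to $(\epsilon,\delta)$-privacy and to non-private protocols with bounded communication.
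\end{abstract}

\section{Introduction}
In federated learning (FL), workers fit a common model by exchanging messages with a server. If the server is not trusted, the messages themselves must conceal each individual sample. This requirement is called local differential privacy (LDP) in \cite{zhang} and inter-silo record-level privacy in \cite{lowy}. A private method is judged by the error it leaves and by the number of communication rounds it takes. We measure the former by the squared distance to the solution, normalized as in \eqref{eq-err}, and write $\alpha^2=d/(\rho nm^2)$.

For strongly convex composite problems, Zhang, Fay and Johansson \cite{zhang} combine a primal-dual method with a decreasing noise variance. Per worker, the privacy term in their main theorem is at least $20n\alpha^2$, and their contraction factor is no better than $1-1/\kappa$. Noise schedules are also optimized in \cite{hong,kuru,biccari}. For constrained problems, Lowy and Razaviyayn \cite{lowy} obtain error $\widetilde{\mathcal O}(\alpha^2)$ with an accelerated method, and show that this is optimal up to logarithms among sequentially interactive and compositional protocols. Order-wise lower bounds for federated estimation appear in \cite{ccv,auddy}. Exactly optimal mechanisms are known for unbiased, non-interactive mean estimation under pure LDP with one sample per worker \cite{asi,park}.

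Much less is known about the number of rounds. The multi-round lower bounds of Arjevani and Shamir \cite{as} and of \cite{woodworth} restrict the iterates to certain linear spans or supports, a restriction that Gaussian noise already violates. Arjevani and Shamir remove it for a single round with bounded communication and ask whether this can be done for several rounds. Gao et al.\ \cite{gao} leave open a communication lower bound for private algorithms and Lipschitz losses. Existing private lower bounds concern non-interactive protocols \cite{dagan}, specific oracles \cite{smith,menart}, or sequentially interactive pointer chasing \cite{joseph}. They do not exclude that workers with full access to their losses could solve the problem in a few rounds.

\begin{table}[htbp]
\centering
\caption{Guarantees for strongly convex problems. The notation $\widetilde{\mathcal O}$ hides logarithms.}
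\label{tab-1}
\begin{tabular}{lcccc}
\toprule
\bf Method & \bf Privacy term & \bf Rounds & \bf Round lower bound & \bf Composite\\
\midrule
\cite{zhang} & $20n\alpha^2$ at best & $\widetilde{\mathcal O}(\kappa)$ at best & none & yes\\
\cite{lowy} & $\widetilde{\mathcal O}(\alpha^2)$ & $\widetilde{\mathcal O}(\min\{\sqrt\kappa,1/\alpha\})$ & none & constraints\\
This paper & $(2+4\gamma)\alpha^2$ & $\mathcal O_\gamma\big(\sqrt\kappa\ln(1+\frac1{\alpha\sqrt\kappa})\big)$ & matching, large $d$ & yes\\
\bottomrule
\end{tabular}
\end{table}

{\bf Contribution.} We prove three results, which are compared with earlier work in Table~\ref{tab-1}.
\begin{enumerate}
\item For every $T$ and every $\gamma\in(0,1/4]$, our $T$-round algorithm has error at most $(2+4\gamma)\alpha^2$ plus a term of order $(\gamma T)^{-2}e^{-\gamma T/(2\sqrt\kappa)}$ (Theorem~\ref{thm-upper}). Nonsmooth losses are included as the case $\kappa=\infty$.
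\item As $\rho,\alpha\to0$, no protocol has error below $(2-o(1))\alpha^2$, however many rounds it uses (Theorem~\ref{thm-floor}).
\item In polynomially large dimension, every private $T$-round protocol has error of order at least $T^{-2}e^{-16T/\sqrt\kappa}$ (Theorem~\ref{thm-rounds}). This settles the round complexity up to a universal constant (Corollary~\ref{cor-final}), and answers the questions of \cite{as} and \cite{gao} for strongly convex empirical objectives.
\end{enumerate}
The order $\alpha^2$ was already known up to logarithms. To our knowledge, the sharp constant and the round lower bound for unrestricted protocols are new.

\textbf{Notation.}
We write $[n]=\{1,\ldots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We set $\prox_g(z)=\arg\min_x g(x)+\frac12\|x-z\|^2$. Relative entropy, R\'enyi divergence of order $s$ and mutual information are denoted by $\KL$, $D_s$ and $I$, all in nats. For a family $(Z_k)$, $Z_{-k}$ collects all members except $Z_k$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

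\section{Problem Formulation and LDP}
This section specifies the optimization problem and the protocols that may be used to solve it.

\subsection{Problem Formulation}
Worker $i\in[n]$ holds $m$ private sample losses $f_{i1},\ldots,f_{im}$, which may differ arbitrarily between workers. The task is to approximate
\begin{equation}\label{eq-problem}
x^\star=\arg\min_{x\in\bR^d}\ f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{l=1}^mf_{il}.
\end{equation}
The regularizer $g$ is public, closed, proper and convex, and $\cX$ is the closure of its domain. After a translation, $0\in\cX$. We call the data \emph{admissible} if they satisfy the following assumption with public constants $\mu$, $L$ and $B$.

\begin{assumption}\label{asm}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\|\nabla f_{il}(x)\|\le B$ for all $x\in\cX$. We also allow $L=\infty$. In that case the $f_{il}:\bR^d\to\bR$ are convex, need not be differentiable, and the bound $B$ applies to their subgradients.
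\end{assumption}
For finite $L$ this is the setting of \cite{zhang}, whose constants are $\mu_f=\mu/n$ and $L_f=L/n$. Strong convexity implies that $\cX$ has diameter at most $2B/\mu$. Accordingly, for an output $\hat x$ we define
\begin{equation}\label{eq-err}
\err=\frac{\mu^2}{B^2}\,\bE\|\hat x-x^\star\|^2 .
\end{equation}
Our bounds are expressed through
\[
\kappa=\frac L\mu,\qquad \alpha^2=\frac d{\rho nm^2},\qquad \psi(u)=\frac{e^{-u/\sqrt\kappa}}{u^2},
\]
where $\rho$ is the privacy budget defined next.

\subsection{Local Differential Privacy}
A \emph{$T$-round protocol} starts from a public random string. In each round, the workers simultaneously and independently draw one message each. The law of a message may depend in any way on the sender's data, the public string and all messages of earlier rounds. The transcript $\Pi$ consists of the public string and all messages, and $\hat x$ is a function of $\Pi$. This model covers every server strategy. It also covers private memory, because a worker can resample its internal state given its data and the past messages. Neither computation nor message length is limited.

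Two data sets are \emph{adjacent} if they differ in one sample loss of one worker.
\begin{definition}
Let $P$ and $P'$ be the laws of $\Pi$ under adjacent admissible data sets. A protocol is $(\epsilon,\delta)$-LDP if always $P(O)\le e^\epsilon P'(O)+\delta$ for all events $O$. It is $\rho$-zCDP (zero-concentrated differentially private) if always $D_s(P\|P')\le s\rho$ for all $s>1$.
\end{definition}
We use the following properties, proved in \cite{bun}.
\begin{fact}\label{fct-zcdp}
Adding $\mathcal N(0,\xi^2I_d)$ to a query that changes by at most $\Delta$ between adjacent inputs is $\Delta^2/(2\xi^2)$-zCDP. The zCDP parameters add under adaptive composition. Under $\rho$-zCDP, inputs differing in at most $m$ samples give $\KL(P\|P')\le m^2\rho$. Finally, $\rho$-zCDP implies $(\epsilon,\delta)$-LDP when
\begin{equation}\label{eq-rho}
\rho=\Big(\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)}\Big)^2 .
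\end{equation}
\end{fact}

\section{Algorithm Development}
All workers are queried at a common point, so that only the average of their noise enters the iteration. The server handles the regularizer and the strongly convex part of the objective. Worker $i$ is left with the convex function $\ell_i=f_i-\frac\mu2\|\cdot\|^2$, which is $3B$-Lipschitz on $\cX$. For $\lambda>0$, its Moreau envelope over $\cX$ is
\begin{equation}\label{eq-moreau}
\ell_{i,\lambda}(y)=\min_{z\in\cX}\ \ell_i(z)+\frac1{2\lambda}\|z-y\|^2 .
\end{equation}
This function is convex and $(1/\lambda)$-smooth, with gradient $(y-z)/\lambda$, where $z$ is the minimizer. We set $\ell_{i,0}=\ell_i$. Given $\gamma\in(0,1/4]$, define for $t\ge0$
\begin{equation}\label{eq-param}
s_t=\min\Big\{1+\frac{\gamma t}4,\sqrt\kappa\Big\},\qquad
\theta_t=\frac\gamma{s_t},\qquad
\beta_t=\frac{\theta_t}{2-\theta_t},\qquad
\lambda_t=\begin{cases}1/(\mu s_t^2),&s_t<\sqrt\kappa,\\0,&s_t=\sqrt\kappa.\end{cases}
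\end{equation}
In both cases $\ell_{i,\lambda_t}$ is $\mu s_t^2$-smooth.

\begin{algorithm}[htbp]
\caption{Accelerated LDP algorithm with vanishing smoothing}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\gamma$, $T$, variances $\xi_1^2,\ldots,\xi_T^2$, and $x^0=w^0=0$.
\FOR{$t=1,\ldots,T$}
\STATE {\bf Server:} broadcast $y^t=(1-\theta_t)w^{t-1}+\theta_tx^{t-1}$.
\STATE {\bf Worker $i$:} draw a fresh $\zeta_i^t\sim\mathcal N(0,\xi_t^2I_d)$ and send $G_i^t=\nabla\ell_{i,\lambda_t}(y^t)+\zeta_i^t$.
\STATE {\bf Server:} set $x^t=\prox_{\beta_tg/\mu}\big((1-\beta_t)x^{t-1}-\frac{\beta_t}{\mu n}\sum_iG_i^t\big)$ and $w^t=(1-\theta_t)w^{t-1}+\theta_tx^t$.
\ENDFOR
\STATE \textbf{Output:} $\hat x=x^T$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} has the three-sequence form of the accelerated methods in \cite{tseng,ghadimi}. Moreau smoothing of local losses was suggested in \cite{as} and used under privacy in \cite{lowy,gao}, and a decreasing smoothing parameter appears in \cite{bot}. The coupling between $\beta_t$ and $\theta_t$ is what will give the sharp constant: the contraction $\theta_t$ is almost twice the step $\beta_t$. Workers solve \eqref{eq-moreau}, which we assume is done exactly, in at most $4\sqrt\kappa/\gamma$ initial rounds. After that they evaluate plain gradients.

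\section{Analysis}
We begin with one lemma on privacy and one on utility, and combine them by allocating the budget over the rounds. We then show that both terms of the resulting bound are unavoidable. Proofs are deferred to Appendix~\ref{app}.

\subsection{Separate Analysis of Privacy and Utility}
Smoothing does not increase the sensitivity of a message.
\begin{lemma}\label{lem-privacy}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} is $\rho$-zCDP with $\rho=\sum_{t=1}^T2B^2/(m^2\xi_t^2)$.
\end{lemma}
For the utility, let $\ell=\frac1n\sum_i\ell_i$. By optimality, there is $u^\star\in\partial\ell(x^\star)$ with $-u^\star-\mu x^\star\in\partial g(x^\star)$. Define
\[
V_t(y)=\frac1n\sum_{i=1}^n\ell_{i,\lambda_t}(y)+\frac92B^2\lambda_t-\ell(x^\star)-\langle u^\star,y-x^\star\rangle,
\qquad
\Phi^t=\|x^t-x^\star\|^2+\frac{V_t(w^t)}\mu .
\]
\begin{lemma}\label{lem-descent}
Under Assumption~\ref{asm}, we have $\Phi^t\ge\|x^t-x^\star\|^2$, $\Phi^0\le11B^2/\mu^2$ and
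\begin{equation}\label{eq-descent}
\bE[\Phi^t]\le(1-\theta_t)\bE[\Phi^{t-1}]+\frac{9B^2\theta_t\lambda_t}{2\mu}+(1+2\gamma)\frac{d\,\theta_t^2\xi_t^2}{4n\mu^2}.
\end{equation}
\end{lemma}

\subsection{Privacy-Utility Analysis with Dynamic Allocation}
We apply the square-root allocation rule of \cite{hong,zhang} to \eqref{eq-descent}.
\begin{theorem}\label{thm-upper}
Let Assumption~\ref{asm} hold, and let $T\ge1$, $\rho>0$ and $\gamma\in(0,1/4]$. Set
\begin{equation}\label{eq-variance}
q_t=\prod_{j=t+1}^T(1-\theta_j),\qquad \omega_t=\frac{\theta_t\sqrt{q_t}}2,\qquad
\xi_t^2=\frac{2B^2}{\rho m^2}\cdot\frac{\sum_{j=1}^T\omega_j}{\omega_t}.
\end{equation}
Then Algorithm~\ref{alg} is $\rho$-zCDP, hence $(\epsilon,\delta)$-LDP under \eqref{eq-rho}, and
\begin{equation}\label{eq-upper}
\err\le(2+4\gamma)\,\alpha^2+420\,\psi(\gamma T/2).
\end{equation}
\end{theorem}
The main theorem of \cite{zhang} controls the sum of the $n$ workers' squared errors, with privacy term $20B^2d/(\rho nm^2\min\{\mu_f^2,1\})$. Dividing by $n$ and inserting $\mu_f=\mu/n$ gives at least $20n\alpha^2B^2/\mu^2$. Thus \eqref{eq-upper} lowers this term by a factor of at least $10n/(1+2\gamma)$ and replaces $\kappa$ by $\sqrt\kappa$ in the rate. As in \cite{zhang}, the bound does not deteriorate when $T$ is large.

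\subsection{Optimality of the Privacy Term}
\begin{theorem}\label{thm-floor}
Let $n,m,d\ge1$ and $\kappa\ge1$. In each case below there is a box such that, with $g$ its indicator, every $\rho$-zCDP protocol with any number of rounds obeys the stated bound on some admissible data set.
\begin{enumerate}
\item[(a)] If $\rho\le d/4$, then $\err\ge c\min\{\alpha^2,1\}$.
\item[(b)] If $\rho\le1/64$ and $\alpha\le1/8$, then $\err\ge2\alpha^2\big(1-C\sqrt\rho-C\alpha^{1/3}\big)$.
\end{enumerate}
\end{theorem}
Together with Theorem~\ref{thm-upper}, part (b) shows that the minimax error is $(2+o(1))\alpha^2$ as $\rho,\alpha\to0$, uniformly in $n$, $m$, $d$ and $\kappa$. The proof follows the score-attack and van Trees approach of \cite{cwz,ccv}. To obtain the constant, we compare each sample with a nearly antipodal one, and we work with the empirical minimizer directly so that no sampling error is lost.

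\subsection{Optimality of the Number of Rounds}
The hard instance of \cite{as} is a chain of coordinates whose links belong alternately to two groups of workers. An unrestricted worker could simply describe all of its links at once. To prevent this, we replace each coordinate by a block in $\bR^p$ and place a random rotation on each link. A rotation has about $p^2/2$ degrees of freedom, far more than privacy allows the workers to disclose. The next lemma shows that the protocol then advances by only one link per round. It is a continuous analogue of pointer chasing, and its round-by-round induction is modeled on that of Nisan and Wigderson \cite{nw}.

\begin{lemma}\label{lem-chain}
Let $U_1,\ldots,U_K$ be independent and Haar distributed on $SO(p)$, let $v_0$ be a fixed unit vector, and let $v_j=U_jv_{j-1}$. Split the workers into two groups. Suppose that the data of the first group are generated from the odd-indexed matrices and those of the second from the even-indexed matrices, with independent auxiliary randomness. Suppose that a $T$-round protocol satisfies
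\begin{equation}\label{eq-info}
I(U_j;\Pi\mid U_{-j})\le r^2\qquad\text{for all }j\in[K],
\end{equation}
where $1\le r\le p/2$ is an integer. Then $\bE\langle u,v_j\rangle^2\le11j^2r/p$ for every $T<j\le K$ and every unit vector $u$ that is a function of $\Pi$.
\end{lemma}

\begin{theorem}\label{thm-rounds}
Let $n\ge2$, $2\le\kappa\le\infty$ and $T\ge1$, and let $g$ be the indicator of $\{x:\|x\|\le B/(4\mu)\}$. A $T$-round protocol has
\[
\err\ge\psi(16T)/440
\]
on some admissible data set if any one of the following holds.
\begin{enumerate}
\item[(a)] It is $\rho$-zCDP and $d\ge176\,T^3\lceil m\sqrt{n\rho}\,\rceil$.
\item[(b)] It is $(\epsilon,\delta)$-LDP with $\epsilon\le1$ and $\delta\le(\epsilon/d)^4$, and $d\ge CT^4(1+\epsilon m\sqrt n)/\sqrt{\psi(16T)}$.
\item[(c)] Its messages, private or not, form a string of $b\ge1$ bits, and $d\ge176\,T^3\lceil\sqrt b\,\rceil$.
\end{enumerate}
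\end{theorem}
Since $m\sqrt{n\rho}=\sqrt d/\alpha$, the dimension condition in (a) holds whenever $\alpha\le1$ and $d\ge CT^6/\alpha^2$. Part (c) allows of order $d^2/T^6$ bits. For large $d$, it therefore covers the model of \cite{as}, in which each worker sends $\widetilde{\mathcal O}(d)$ bits per round. By strong convexity, each of our lower bounds, multiplied by $B^2/(2\mu)$, also bounds the expected objective gap from below.

\begin{corollary}\label{cor-final}
Let $n\ge2$, $2\le\kappa\le\infty$ and $2\alpha\le\eta\le1$. Define
\[
T^\star=\sqrt\kappa\,\ln\Big(1+\frac1{\eta\sqrt\kappa}\Big),
\]
with $T^\star=1/\eta$ for $\kappa=\infty$. If $d\ge C(T^\star)^3\lceil m\sqrt{n\rho}\,\rceil$, then the least $T\ge1$ for which $\rho$-zCDP protocols can guarantee $\err\le\eta^2$ for all $g$ and all admissible data is $\Theta(T^\star)$, with universal constants.

The same conclusion holds for $(\epsilon,\delta)$-LDP protocols, with $\alpha$ defined through \eqref{eq-rho}, if $\epsilon\le1$, $0<\delta\le(\epsilon/d)^4$ and $d\ge C(T^\star)^4(1+\epsilon m\sqrt n)/\eta$.
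\end{corollary}

\section{Conclusions}
For strongly convex composite FL without a trusted server, one algorithm attains both the asymptotically exact minimax error and the optimal order of rounds, and the lower bounds hold for arbitrary protocols. The results have two limits. The constant $2$ is shown to be optimal only under zCDP with small $\rho$ and $\alpha$. The round lower bound needs a large dimension, and we have not optimized the exponents in this requirement. The exact constant for a fixed budget and the round complexity in low dimension remain open.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem-privacy}}
The points $x^t$, $w^t$ and $y^t$ lie in $\cX$, and $y^t$ is determined by the earlier messages. Suppose that two adjacent data sets differ at worker $i$. Then $\ell_i-\ell_i'=(f_{il}-f_{il}')/m$ is $(2B/m)$-Lipschitz on $\cX$.

If $\lambda_t=0$, the two gradients at $y^t$ differ by at most $2B/m$ by Assumption~\ref{asm}. If $\lambda_t>0$, let $z$ and $z'$ be the two minimizers in \eqref{eq-moreau}. Both objectives are $(1/\lambda_t)$-strongly convex, and adding their quadratic growth inequalities gives
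\[
\frac{\|z-z'\|^2}{\lambda_t}\le(\ell_i-\ell_i')(z')-(\ell_i-\ell_i')(z)\le\frac{2B}m\|z-z'\| .
\]
The gradients of the envelopes thus differ by $\|z-z'\|/\lambda_t\le2B/m$. Given the past, the queries of the other workers are unchanged. The claim follows from Fact~\ref{fct-zcdp}.

\subsection{Proof of Lemma~\ref{lem-descent}}
\emph{Properties of $V_t$.} Let $y\in\cX$ and $0\le\lambda'<\lambda$. Let $z$ attain $\ell_{i,\lambda}(y)$, and put $a=\|z-y\|/\lambda$. Using the point $y+(\lambda'/\lambda)(z-y)\in\cX$, we obtain
\[
\ell_{i,\lambda'}(y)\le\ell_i(z)+3B(\lambda-\lambda')a+\tfrac12\lambda'a^2
=\ell_{i,\lambda}(y)+(\lambda-\lambda')\big(3Ba-\tfrac12a^2\big)
\le\ell_{i,\lambda}(y)+\tfrac92B^2(\lambda-\lambda').
\]
So $\ell_{i,\lambda}(y)+\frac92B^2\lambda$ is nondecreasing in $\lambda\ge0$. Moreover, $\ell_{i,\lambda}\le\ell_i$ on $\cX$, $\lambda_t$ is nonincreasing, and $u^\star\in\partial\ell(x^\star)$. Therefore
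\begin{equation}\label{eq-V}
0\le V_t\le V_{t-1}\ \text{ on }\cX,\qquad V_t(x^\star)\le\tfrac92B^2\lambda_t .
\end{equation}
This gives $\Phi^t\ge\|x^t-x^\star\|^2$. Next, $u^\star+\mu x^\star\in\partial f(x^\star)$ has norm at most $B$, while $\|x^\star\|\le2B/\mu$ and $\lambda_0\le1/\mu$. Hence
\[
\Phi^0\le\frac{\|x^\star\|^2}2+\frac{f(0)-f(x^\star)+\langle u^\star+\mu x^\star,x^\star\rangle}\mu+\frac{9B^2}{2\mu^2}
\le\Big(2+4+\frac92\Big)\frac{B^2}{\mu^2}.
\]

\emph{The recursion.} Write $\theta=\theta_t$, $\beta=\beta_t$, $e^t=x^t-x^\star$, $\Delta=x^t-x^{t-1}$ and $\zeta=\frac1n\sum_i\zeta_i^t$. We have $x^\star=\prox_{\beta g/\mu}((1-\beta)x^\star-\frac\beta\mu u^\star)$. Firm nonexpansiveness of the proximal operator gives
\[
\|e^t\|^2\le(1-\beta)\langle e^{t-1},e^t\rangle-\frac\beta\mu\langle\nabla V_t(y^t)+\zeta,e^t\rangle .
\]
Substituting $2\langle e^{t-1},e^t\rangle=\|e^{t-1}\|^2+\|e^t\|^2-\|\Delta\|^2$ and $\theta=2\beta/(1+\beta)$, we get
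\begin{equation}\label{eq-e}
\|e^t\|^2\le(1-\theta)\big(\|e^{t-1}\|^2-\|\Delta\|^2\big)-\frac\theta\mu\langle\nabla V_t(y^t)+\zeta,e^t\rangle .
\end{equation}
The function $V_t$ is convex and $\mu s_t^2$-smooth. Also $w^t-y^t=\theta\Delta$, $s_t\theta=\gamma$, and $w^t=(1-\theta)w^{t-1}+\theta x^\star+\theta e^t$. Thus
\begin{align}
V_t(w^t)&\le V_t(y^t)+\langle\nabla V_t(y^t),w^t-y^t\rangle+\tfrac12\mu\gamma^2\|\Delta\|^2\notag\\
&\le(1-\theta)V_t(w^{t-1})+\theta V_t(x^\star)+\theta\langle\nabla V_t(y^t),e^t\rangle+\tfrac12\mu\gamma^2\|\Delta\|^2 .\label{eq-w}
\end{align}
We divide \eqref{eq-w} by $\mu$, add \eqref{eq-e} and use \eqref{eq-V} to find
\[
\Phi^t\le(1-\theta)\Phi^{t-1}+\frac{9B^2\theta\lambda_t}{2\mu}-\frac\theta\mu\langle\zeta,e^{t-1}\rangle
-\Big(1-\theta-\frac{\gamma^2}2\Big)\|\Delta\|^2-\frac\theta\mu\langle\zeta,\Delta\rangle .
\]
Since $\theta\le\gamma\le1/4$, we have $1-\theta-\gamma^2/2\ge1/(1+2\gamma)$. By Young's inequality, the last two terms sum to at most $(1+2\gamma)\theta^2\|\zeta\|^2/(4\mu^2)$. Finally, $\bE\langle\zeta,e^{t-1}\rangle=0$ and $\bE\|\zeta\|^2=d\xi_t^2/n$, which proves \eqref{eq-descent}.

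\subsection{Proof of Theorem~\ref{thm-upper}}
The variances \eqref{eq-variance} satisfy $\sum_t2B^2/(m^2\xi_t^2)=\rho$, so privacy follows from Lemma~\ref{lem-privacy}. Let $b_0=11$ and $b_t=(1-\theta_t)b_{t-1}+\frac92\mu\lambda_t\theta_t$. Unrolling \eqref{eq-descent} gives
\[
\err\le b_T+(1+2\gamma)\frac d{nB^2}\sum_{t=1}^T\omega_t^2\xi_t^2
=b_T+(2+4\gamma)\alpha^2\Big(\sum_{t=1}^T\omega_t\Big)^2 .
\]
From $\theta/2\le1-\sqrt{1-\theta}$ we get $\omega_t\le\sqrt{q_t}-\sqrt{q_{t-1}}$, and so $\sum_t\omega_t\le1$.

It remains to bound $b_T$. We first show by induction that $b_t\le11/s_t^2$, which holds at $t=0$. Since $s_{t-1}\ge s_t(1-\theta_t/4)$, $(1-\theta)/(1-\theta/4)^2\le1-\theta/2$ and $\mu\lambda_t\le s_t^{-2}$,
\[
b_t\le\frac{11(1-\theta_t/2)+9\theta_t/2}{s_t^2}\le\frac{11}{s_t^2}.
\]
Now put $a=1+\gamma T/4$ and $z=a/\sqrt\kappa$. If $z\le1$, then $b_T\le11a^{-2}\le11a^{-2}e^{2-2z}$. If $z>1$, let $t_1=\lceil4(\sqrt\kappa-1)/\gamma\rceil\le T$. For $t\ge t_1$ we have $s_t=\sqrt\kappa$ and $\lambda_t=0$. Hence
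\[
b_T\le\frac{11}\kappa e^{-\gamma(T-t_1)/\sqrt\kappa}\le\frac{11z^2}{a^2}e^{-4(z-1)+1/4}\le\frac{11}{a^2}e^{9/4-2z},
\]
where we used $z\le e^{z-1}$. In both cases $b_T\le44e^{9/4}\psi(\gamma T/2)\le420\,\psi(\gamma T/2)$.

\subsection{Tools for the Lower Bounds}
Each lower bound is proved on average over random admissible data, and therefore holds for some data set. In our constructions every sample loss is itself $\mu$-strongly convex and $L$-smooth, so any combination of these samples is admissible. We use three standard facts.

\begin{fact}[Donsker--Varadhan]\label{fct-dv}
For bounded measurable $\varphi$, $\bE_P\varphi\le\KL(P\|Q)+\ln\bE_Qe^\varphi$.
\end{fact}
\begin{fact}[Rectangle property]\label{fct-rect}
If the parties of a protocol have independent inputs, these inputs remain independent conditionally on the transcript of any number of initial rounds.
\end{fact}
Indeed, the likelihood of the transcript is a product with one factor for each party.
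\begin{fact}[Log-Sobolev inequality {\cite[Ch.~5]{meckes}}]\label{fct-lsi}
Let $U$ be Haar distributed on $SO(p)$ with $p\ge3$, and let $q$ be smooth and positive on $\bR^{p\times p}$. Then, with $q$ evaluated at $U$,
\[
\bE[q\ln q]-\bE[q]\ln\bE[q]\le\frac Cp\,\bE\big[\|\nabla q\|_F^2/q\big].
\]
\end{fact}

The next lemma shows that the contributions of different workers are orthogonal, even under full interaction. We index the samples by $k=(i,l)$.
\begin{lemma}\label{lem-orth}
Let the $Z_k$ be independent square-integrable random vectors, and let sample $k$ be generated from $Z_k$ and its own independent auxiliary randomness. Put $M_k=\bE[Z_k-\bE Z_k\mid\Pi,Z_{-k}]$. If $\bE\|M_k\|^2\le\tau$ for all $k$, then $\bE\|\sum_kM_k\|^2\le nm^2\tau$.
\end{lemma}
\emph{Proof.} Let $k$ and $k'$ belong to different workers, and let $\mathcal G$ be generated by $\Pi$ and all vectors other than $Z_k,Z_{k'}$. By Fact~\ref{fct-rect}, $Z_k$ and $Z_{k'}$ are independent given $\mathcal G$. So $M_k=\bE[Z_k-\bE Z_k\mid\mathcal G]$, and likewise for $k'$. Consequently
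\[
\bE\langle M_k,M_{k'}\rangle=\bE\langle Z_k-\bE Z_k,Z_{k'}-\bE Z_{k'}\rangle=0 .
\]
Each of the remaining $nm^2$ pairs contributes at most $\tau$. \hfill$\square$

\begin{lemma}\label{lem-one}
Let $Z\in\{-1,1\}^d$ have independent coordinates and mean $\vartheta\in[-a,a]^d$, where $a\le1/2$. Given $Z=z$, let $Y$ have law $P_z$, where $D_s(P_z\|P_{z'})\le s\rho$ for all $z,z'$ and $s>1$. Then $M(Y)=\bE[Z-\vartheta\mid Y]$ satisfies $\bE\|M\|^2\le2\rho$. If $\rho\le1/64$, then also
\[
\bE\|M\|^2\le\frac\rho2(1+a)^2(1+C\sqrt\rho).
\]
\end{lemma}
\emph{Proof.} Apply Fact~\ref{fct-dv} to the posterior and the prior of $Z$, with $\varphi=\langle M(y),Z-\vartheta\rangle$. Hoeffding's lemma gives $\|M(y)\|^2\le\KL(P_{Z|y}\|P_Z)+\|M(y)\|^2/2$. So $\bE\|M\|^2\le2I(Z;Y)\le2\rho$.

For the second bound, let $Q$ be the law of $Y$ and $q_z=dP_z/dQ$, so that $M(y)=\bE[(Z-\vartheta)q_Z(y)]$. Put $b=(1-a)/(1+a)$. Given $Z$, draw $Z'\in\{-1,1\}^d$ with independent coordinates and conditional mean $\vartheta-b(Z-\vartheta)$. This is possible because $a(1+b)+b=1$. The vector $Z'$ has the same law as $Z$, and
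\[
(1+b)M(y)=\bE\big[(Z'-\vartheta)\big(q_{Z'}(y)-q_Z(y)\big)\big].
\]
The covariance of $Z'$ is at most $I_d$, and $1+b=2/(1+a)$. By Cauchy--Schwarz,
\begin{equation}\label{eq-anti}
\bE\|M\|^2\le\frac{(1+a)^2}4\max_{z,z'}\bE_Q(q_z-q_{z'})^2 .
\end{equation}
Let $R=dP_z/dP_{z'}$, and let $\bE'$ denote expectation under $P_{z'}$. Then
\[
\bE_Q(q_z-q_{z'})^2=\bE'[(R-1)^2q_{z'}]\le\bE'(R-1)^2+\sqrt{\bE'(R-1)^4\;\bE'(q_{z'}-1)^2}.
\]
The R\'enyi bounds, used in both directions, give $\bE'R^s\le e^{s(s-1)\rho}$ for $s>1$ and for $s<0$. We bound the three expectations in turn.
\begin{itemize}
\item Taking $s=2$ gives $\bE'(R-1)^2\le e^{2\rho}-1$.
\item Taking $s=\pm\rho^{-1/2}$ gives $\bE'e^{|\ln R|/\sqrt\rho}\le2e^{9/8}$. Since $4\le1/(2\sqrt\rho)$, we have $(R-1)^4\le|\ln R|^4e^{4|\ln R|}\le C\rho^2e^{|\ln R|/\sqrt\rho}$. So $\bE'(R-1)^4\le C\rho^2$.
\item As $Q$ is a mixture of the $P_z$, convexity gives $\bE_Qq_{z'}^3\le e^{6\rho}$. So $\bE'(q_{z'}-1)^2=\bE_Qq_{z'}^3-2\bE_Qq_{z'}^2+1\le e^{6\rho}-1$.
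\end{itemize}
The maximum in \eqref{eq-anti} is therefore at most $2\rho(1+C\sqrt\rho)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-floor}}
Fix $a\in(0,1/2]$ and let $N=nm$. Draw $\vartheta\in[-a,a]^d$ with density $\varpi(\vartheta)=\prod_ja^{-1}\cos^2(\pi\vartheta_j/(2a))$. This density vanishes on the boundary, and $\int\|\nabla\varpi\|^2/\varpi=d\pi^2/a^2$. Given $\vartheta$, draw $N$ independent vectors $Z_k\in\{-1,1\}^d$ with independent coordinates and mean $\vartheta$. Set
\[
f_k(x)=\frac\mu2\|x\|^2-\mu\sigma\langle Z_k,x\rangle,\qquad
\cX=\sigma[-2a,2a]^d,\qquad \sigma=\frac B{(1+2a)\mu\sqrt d}.
\]
These data are admissible, and $x^\star/\sigma$ is the projection of $\bar Z=\frac1N\sum_kZ_k$ onto $[-2a,2a]^d$. We may assume $\hat x\in\cX$, since projecting reduces the error. Let $e=\hat x/\sigma-\bar Z$.

Fix $\vartheta$, define $M_k$ as in Lemma~\ref{lem-orth}, and let $\Gamma=\mathrm{diag}(1/(1-\vartheta_j^2))$. Conditionally on $Z_{-k}$, Lemma~\ref{lem-one} applies to $Y=\Pi$. It gives $\bE_\vartheta\|M_k\|^2\le\nu\rho$, where $\nu=2$ in case (a) and $\nu=\frac12(1+a)^2(1+C\sqrt\rho)$ in case (b).

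The score of $Z_k$ is $\Gamma(Z_k-\vartheta)$, so
\[
\operatorname{div}_\vartheta\bE_\vartheta e=\sum_k\bE_\vartheta\langle e,\Gamma(Z_k-\vartheta)\rangle .
\]
The vector $e+(Z_k-\vartheta)/N$ is a function of $(\Pi,Z_{-k})$. Its expected inner products with $\Gamma(Z_k-\vartheta)$ and with $\Gamma M_k$ are therefore equal, that is,
\[
\bE_\vartheta\langle e,\Gamma(Z_k-\vartheta)\rangle+\frac dN=\bE_\vartheta\langle e,\Gamma M_k\rangle+\frac1N\bE_\vartheta\langle M_k,\Gamma M_k\rangle .
\]
Summing over $k$ yields
\[
d-\frac{\nu\rho}{1-a^2}\le\bE_\vartheta\Big\langle e,\Gamma\sum_kM_k\Big\rangle-\operatorname{div}_\vartheta\bE_\vartheta e .
\]
We average over $\varpi$ and integrate the last term by parts. Cauchy--Schwarz and Lemma~\ref{lem-orth} bound the right-hand side by
\[
\sqrt{\bE\|e\|^2}\,\Big(\frac{m\sqrt{n\nu\rho}}{1-a^2}+\frac{\pi\sqrt d}a\Big).
\]
Since $m\sqrt{n\rho}=\sqrt d/\alpha$, we conclude that
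\begin{equation}\label{eq-vt}
\sqrt{\bE\|e\|^2/d}\ \ge\ \frac{1-a^2-\nu\rho/d}{\sqrt\nu/\alpha+\pi/a}.
\end{equation}

For (a), take $a=1/2$. Then $x^\star=\sigma\bar Z$, so $\err=\bE\|e\|^2/(4d)$. The numerator in \eqref{eq-vt} is at least $1/4$, which proves the claim.

For (b), take $a=\alpha^{1/3}$. The right-hand side of \eqref{eq-vt} is at least $\sqrt2\alpha(1-C\sqrt\rho-C\alpha^{1/3})$. The projection changes coordinate $j$ by at most $1$, and only if $|\bar Z_j-\vartheta_j|>a$. Since $N\ge m\sqrt n\ge1/\alpha$, Hoeffding's inequality gives
\[
\bE\|x^\star/\sigma-\bar Z\|^2/d\le2e^{-Na^2/2}\le2\exp(-\alpha^{-1/3}/2)\le C\alpha^4 .
\]
Thus $(1+2a)\sqrt{\err}\ge\sqrt{\bE\|e\|^2/d}-C\alpha^2$, and (b) follows by squaring.

\subsection{Proof of Lemma~\ref{lem-chain}}
Treat each group as one party, and append empty rounds after round $T$. For the analysis only, let the owner of $U_t$ attach $U_t$ to its message in round $t$. Let $\cH_t$ be this augmented transcript after $t$ rounds, with $\cH_0$ the public string. By Fact~\ref{fct-rect}, the inputs of the two parties are independent given $\cH_t$. For $0\le t<K$, define
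\[
\varsigma_t^2=\sup_P\bE\|Pv_{t+1}\|^2,
\]
where $P$ ranges over orthogonal projections of rank at most $r$ that are functions of $\cH_t$. The supremum is attained by a leading eigenspace of $\bE[v_{t+1}v_{t+1}^{\top}\mid\cH_t]$. Hence $\bE\|Pv_{t+1}\|^2\le\varsigma_t^2$ also holds for a random projection of rank at most $r$ that is independent of $v_{t+1}$ given $\cH_t$.

Since $v_1$ is uniform on the sphere, $\varsigma_0^2=r/p$. We will prove that
\begin{equation}\label{eq-step}
\varsigma_t\le\varsigma_{t-1}+\sqrt{11r/p}.
\end{equation}
This implies the lemma. Indeed, for $j>T$ the projection $uu^{\top}$ is a function of $\cH_{j-1}$, so $\bE\langle u,v_j\rangle^2\le\varsigma_{j-1}^2\le11j^2r/p$.

\emph{Step 1: resampling one party's message.} Write $U=U_{t+1}$ and $\cH_t=(\cH_{t-1},A,M)$. Here $A$ is the round-$t$ message of the owner of $U_t$, including $U_t$ itself, and $M$ is the round-$t$ message of the owner of $U$. Given $\cH_{t-1}$, the message $A$ determines $v_t$ and is independent of $(M,U)$.

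Given $\cH_{t-1}$, draw $r$ independent copies $A^1,\ldots,A^r$ of $A$, independently of $(M,U)$. Let $v^a$ be the value of $v_t$ determined by $A^a$. Let $P$ attain $\varsigma_t$, and put $P^a=P(\cH_{t-1},A^a,M)$. Each tuple $(\cH_{t-1},A^a,M,U)$ has the law of $(\cH_{t-1},A,M,U)$, so
\[
\varsigma_t^2=\frac1r\sum_{a=1}^r\bE\|P^aUv^a\|^2 .
\]

\emph{Step 2: orthogonalization.} Apply Gram--Schmidt to $v^1,\ldots,v^r$ to obtain orthonormal vectors $e^1,\ldots,e^r$. If a residual vanishes, choose the new vector by a fixed measurable rule. Then $v^a=z^a+b_ae^a$, where $|b_a|\le1$ and $z^a$ is the projection of $v^a$ onto the span of $e^1,\ldots,e^{a-1}$. This span is independent of $v^a$ given $\cH_{t-1}$, so $\bE\|z^a\|^2\le\varsigma_{t-1}^2$. Minkowski's inequality gives
\begin{equation}\label{eq-mink}
\varsigma_t\le\varsigma_{t-1}+\sqrt{\bE[\Psi]/r},\qquad \Psi=\sum_{a=1}^r\|P^aUe^a\|^2 .
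\end{equation}

\emph{Step 3: change of measure.} All $P^a$ and $e^a$ are functions of $Y=(\cH_{t-1},M,A^1,\ldots,A^r)$. The copies are independent of $(M,U)$ given $\cH_{t-1}$, and $(\cH_{t-1},M)$ is a function of $(\Pi,U_1,\ldots,U_{t-1})$. Since the matrices are independent, \eqref{eq-info} gives
\[
I(U;Y)=I(U;\cH_{t-1},M)\le I(U_{t+1};\Pi\mid U_{-(t+1)})\le r^2 .
\]
Now let $U'$ be Haar distributed and independent of $Y$, and let $\Psi'$ be $\Psi$ with $U'$ in place of $U$. Given $Y$ and $U'e^1,\ldots,U'e^{a-1}$, the vector $U'e^a$ is uniform on the unit sphere of a subspace $S$ of dimension $p'=p-a+1\ge p/2$. A standard Gaussian vector $G$ in $S$ is such a uniform vector times an independent radius with mean square $p'$. Jensen's inequality in the squared radius shows that, under the same conditioning,
\[
\bE\exp\Big(\frac p8\|P^aU'e^a\|^2\Big)\le\bE\exp\Big(\frac14\|P^aG\|^2\Big)\le2^{r/2}.
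\]
The last step holds because the covariance of $P^aG$ has rank at most $r$ and eigenvalues in $[0,1]$. Iterating over $a$ gives $\bE e^{p\Psi'/8}\le2^{r^2/2}$. Fact~\ref{fct-dv}, applied to the laws of $(U,Y)$ and $(U',Y)$, yields
\[
\bE[\Psi]\le\frac8p\Big(r^2+\frac{r^2\ln2}2\Big)\le\frac{11r^2}p .
\]
Together with \eqref{eq-mink}, this proves \eqref{eq-step}.

\subsection{Proof of Theorem~\ref{thm-rounds}}
\emph{Step 1: the instance.} Set
\[
K=2T,\qquad p=\lfloor d/K\rfloor,\qquad h=\min\{T,\sqrt\kappa/4\}\ge\frac14,\qquad a_0=\frac B{16\mu h^{3/2}} .
\]
Split the first $Kp$ coordinates of $x$ into blocks $x_1,\ldots,x_K\in\bR^p$, and let $x_0=a_0v_0$ be a constant. With $U_j$ and $v_j$ as in Lemma~\ref{lem-chain}, define the affine maps
\[
R_{\rm odd}(x)=(x_j-U_jx_{j-1})_{j\text{ odd}},\qquad R_{\rm even}(x)=(x_j-U_jx_{j-1})_{j\text{ even}} .
\]
Links of the same parity involve disjoint blocks, so the linear parts have norm at most $\sqrt2$.

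Following a suggestion in \cite{gao}, we bound the gradients with a Huber function. Let $\Lambda=\mu h^2n/\lfloor n/2\rfloor\le3\mu h^2$ and
\[
H(z)=\max_{\|w\|\le B/2}\ \langle w,z\rangle-\frac{\|w\|^2}{2\Lambda}.
\]
The function $H$ is convex, $\Lambda$-smooth and $(B/2)$-Lipschitz, and equals $\Lambda\|z\|^2/2$ when $\Lambda\|z\|\le B/2$.

We give $\lfloor n/2\rfloor$ workers $m$ copies each of the loss $\frac\mu2\|x\|^2+H(R_{\rm odd}(x))$. Another $\lfloor n/2\rfloor$ workers get $\frac\mu2\|x\|^2+H(R_{\rm even}(x))$. A remaining worker, if any, gets $\frac\mu2\|x\|^2$ and joins either group. Every loss is $\mu$-strongly convex and has smoothness constant at most $\mu+2\Lambda\le\mu(1+3\kappa/8)\le L$. Its gradient on $\cX$ has norm at most $B/4+B/\sqrt2<B$. The data are thus admissible, and they remain so if the $U_j$ are replaced by arbitrary matrices of norm at most $1$.

\emph{Step 2: the solution.} Consider the quadratic
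\[
J(x)=\|x\|^2+h^2\sum_{j=1}^K\|x_j-U_jx_{j-1}\|^2 .
\]
A point with $x_j=a_jv_j$ and zero remaining coordinates is stationary if $a_j+h^2(2a_j-a_{j-1}-a_{j+1})=0$ for $j\in[K]$, where $a_{K+1}=a_K$. Let $\omega>0$ satisfy $2\cosh\omega-2=h^{-2}$, so that $\omega\le1/h$. The minimizer $x^\circ$ of $J$ is then given by
\[
a_j=a_0\frac{\cosh((K+\frac12-j)\omega)}{\cosh((K+\frac12)\omega)}\ge a_0e^{-j/h}.
\]
The trial point $x_j=a_0(h/(1+h))^jv_j$ shows that $J(x^\circ)\le2h^2a_0^2/(1+2h)\le ha_0^2$. Hence
\[
\|x^\circ\|\le\sqrt h\,a_0\le\frac B{4\mu},\qquad
\Lambda\max\{\|R_{\rm odd}(x^\circ)\|,\|R_{\rm even}(x^\circ)\|\}\le\frac{\Lambda a_0}{\sqrt h}\le\frac{3B}{16}.
\]
So $x^\circ\in\cX$, and $f=\mu J/2$ near $x^\circ$. It follows that $\nabla f(x^\circ)=0$ and $x^\star=x^\circ$.

\emph{Step 3: the error under an information bound.} Suppose that \eqref{eq-info} holds for an integer $r\ge1$ with $d\ge176T^3r$. Then $p\ge88T^2r=22K^2r$. For $T<j\le K$, let $u_j$ be a unit vector parallel to the block $\hat x_j$, chosen arbitrarily if $\hat x_j=0$. Lemma~\ref{lem-chain} gives
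\[
\bE\|\hat x_j-a_jv_j\|^2\ge a_j^2\big(1-\bE\langle u_j,v_j\rangle^2\big)\ge a_j^2/2 .
\]
We sum over these $T$ blocks and use $h\le T$ and $4T/h\le4+16T/\sqrt\kappa$ to obtain
\begin{equation}\label{eq-tail}
\frac{\mu^2}{B^2}\bE\|\hat x-x^\circ\|^2\ge\frac{Te^{-4T/h}}{512h^3}\ge\frac{\psi(16T)}{2e^4}\ge\frac{\psi(16T)}{110}.
\end{equation}

\emph{Step 4: cases (a) and (c).} In case (c), the information in \eqref{eq-info} is at most $b\ln2$, and we take $r=\lceil\sqrt b\,\rceil$.

In case (a), let $P_\cD$ be the law of $\Pi$ on data $\cD$, and let $\cD,\cD'$ be two instances. By the chain rule, $\KL(P_\cD\|P_{\cD'})$ is a sum, over workers and rounds, of $P_\cD$-expectations of divergences between conditional message laws. The terms of worker $i$ sum to $\KL(P_\cD\|P_{\cD^{(i)}})$, where $\cD^{(i)}$ is $\cD$ with only the data of worker $i$ taken from $\cD'$. By Fact~\ref{fct-zcdp}, $\KL(P_\cD\|P_{\cD'})\le nm^2\rho$. By convexity of $\KL$, \eqref{eq-info} holds with $r=\lceil m\sqrt{n\rho}\,\rceil$.

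In both cases \eqref{eq-tail} proves the claim.

\emph{Step 5: a perturbed instance for case (b).} Approximate privacy permits the release of a value that many samples share, so we make the samples distinct. Let $\sigma=c\sqrt{\psi(16T)}/T$ with $c$ small. In sample $k$, replace each $U_j$ that occurs by
\[
\widetilde U_{jk}=\frac{W_{jk}}{\max\{1,\|W_{jk}\|\}},\qquad W_{jk}=U_j+\frac\sigma{\sqrt p}Z_{jk},
\]
where the $Z_{jk}$ are independent $p\times p$ standard Gaussian matrices. The data remain admissible. Let $\tilde f$ be their average loss and $\tilde x^\star$ the corresponding solution.

Put $\Delta_k=\max_j\|\widetilde U_{jk}-U_j\|\le2\sigma p^{-1/2}\max_j\|Z_{jk}\|$. The standard bound $\Pr(\|Z_{jk}\|>2\sqrt p+s)\le e^{-s^2/2}$ and $K\le p$ give $\bE\Delta_k^2\le C\sigma^2$. The perturbation changes the linear part of the residual map by at most $\Delta_k$, and its value at $x^\circ$ by at most $\Delta_ka_0\sqrt{1+h}$. It therefore changes the gradient of sample $k$ at $x^\circ$ by at most
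\[
\Delta_k\big(B/2+\sqrt2\Lambda a_0\sqrt{1+h}\big)\le2BT\Delta_k .
\]
Since $x^\circ\in\cX$, strong convexity gives $\mu\|\tilde x^\star-x^\circ\|\le\|\nabla\tilde f(x^\circ)\|$. Recalling that $\nabla f(x^\circ)=0$, we find for small enough $c$ that
\begin{equation}\label{eq-pert}
\frac{\mu^2}{B^2}\bE\|\tilde x^\star-x^\circ\|^2\le CT^2\sigma^2\le\frac{\psi(16T)}{440}.
\end{equation}

\emph{Step 6: leakage of one perturbation.} Fix $j$ and $k$, and condition on $U_1,\ldots,U_K$ and on $Z_{jk'}$ for all $k'\ne k$. View $Z=Z_{jk}$ as a vector in $\bR^{p^2}$. Let $M=\bE[Z\mid\Pi]$, $\tau=\bE\|M\|^2$ and $\varphi=\langle Z,M\rangle$. Let $P$ be the joint law of $(Z,\Pi)$ and $Q$ the product of its marginals.

Changing $Z$ changes at most one sample, so $P$ and $Q$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Hence $|P-Q|\le(e^\epsilon-1)Q+\chi$, where the measure
\[
\chi=(P-e^\epsilon Q)_++(e^{-\epsilon}Q-P)_+
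\]
has mass at most $2\delta$ and satisfies $\chi\le P+Q$. We have $\bE_P\varphi=\tau$, $\bE_Q\varphi=0$ and $\bE_Q\varphi^2=\tau$. Under both laws, $\bE\varphi^2\le\bE\|Z\|^4\le3p^4$. By Cauchy--Schwarz,
\[
\tau\le(e^\epsilon-1)\sqrt\tau+\sqrt{12\delta}\,p^2 .
\]
Since $\epsilon\le1$ and $\delta\le(\epsilon/p)^4$, this implies $\tau\le(e^\epsilon-1)^2+2\sqrt{12\delta}\,p^2\le10\epsilon^2$.

\emph{Step 7: the information bound in case (b).} As in \cite{aras}, we pass from Fisher information to mutual information by a log-Sobolev inequality. Fix $U_{-j}$. The perturbed data are defined for every value $U_j=u\in\bR^{p\times p}$. Let $q(y\mid u)$ be the density of the law of $\Pi$ at $u$ with respect to its law at $u=0$. Then
\[
q(y\mid u)=\bE_0\Big[\exp\Big(\frac p{\sigma^2}\sum_k\big(\langle W_{jk},u\rangle-\tfrac12\|u\|_F^2\big)\Big)\,\Big|\,\Pi=y\Big].
\]
For almost every $y$, this is a Gaussian factor times an everywhere finite Laplace transform. It is thus smooth and positive in $u$, with
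\[
\nabla_u\ln q(y\mid u)=\frac{\sqrt p}\sigma\,\bE_u\Big[\sum_kZ_{jk}\,\Big|\,\Pi=y\Big].
\]
Conditionally on all the rotations, Lemma~\ref{lem-orth} applies to the family $(Z_{jk})_k$. With Step 6 and Jensen's inequality, it gives $\bE_u\|\nabla_u\ln q\|_F^2\le10pnm^2\epsilon^2/\sigma^2$. We apply Fact~\ref{fct-lsi} to $q(y\mid\cdot)$ and integrate over $y$ and $U_{-j}$ to get
\[
I(U_j;\Pi\mid U_{-j})\le\frac{Cnm^2\epsilon^2}{\sigma^2}\le\frac{CT^2nm^2\epsilon^2}{\psi(16T)} .
\]
Under the dimension condition in (b), \eqref{eq-info} therefore holds for an integer $r\ge1$ with $d\ge176T^3r$. Lemma~\ref{lem-chain} allows auxiliary randomness, so \eqref{eq-tail} holds for the perturbed data as well. By \eqref{eq-pert} and the triangle inequality,
\[
\sqrt{\err}\ge\sqrt{\psi(16T)/110}-\sqrt{\psi(16T)/440}=\sqrt{\psi(16T)/440}.
\]

\subsection{Proof of Corollary~\ref{cor-final}}
The function $\psi$ is decreasing. Let $u(\eta)$ solve $\psi(u)=\eta^2$. For $\kappa=\infty$ we have $u(\eta)=1/\eta$. Otherwise $u(\eta)=2\sqrt\kappa\,W(1/(2\eta\sqrt\kappa))$, where $W$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. Since $\frac12\ln(1+z)\le W(z)\le\ln(1+z)$, we have $u(a\eta)=\Theta(T^\star)$ for every fixed $a>0$. Also $T^\star\ge\ln2$.

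For the upper bound, apply Theorem~\ref{thm-upper} with $\gamma=1/4$ and $T=\lceil8u(\eta/41)\rceil=\mathcal O(T^\star)$. It gives $\err\le3\alpha^2+420\eta^2/1681\le\eta^2$.

For the lower bound, let $1\le T\le u(21\eta)/16$. Then $T=\mathcal O(T^\star)$ and $\psi(16T)\ge441\eta^2$. The dimension condition of Theorem~\ref{thm-rounds}(a), respectively (b), is therefore satisfied, and that theorem gives $\err\ge441\eta^2/440>\eta^2$ on some admissible data set. So more than $u(21\eta)/16=\Omega(T^\star)$ rounds are necessary.

\end{document}
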